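\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title{\bf The Exact Minimax Bias of Causal Data Fusion\\ without a Pre-Intervention Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a unit is treated from the first recorded period, its counterfactual must be learned from another source, such as a reference domain observed on the same units. The existing fusion methods for this setting either take the scale linking the two domains as known or can remain biased when the reference domain has latent factors of its own. We determine how much bias is unavoidable in a nonparametric model in which both domains have such factors and the link is unknown. The answer depends on the informativeness gap $\delta$, the largest difference between the shares of variance that the two domains explain in a function of the shared confounder. In standardized units, the minimax bias is exactly $\sqrt\delta$. Among methods that are unbiased when the gap is zero, it is exactly $\sqrt{2\delta}$. If the two shares differ by at most a factor $\Gamma$, the minimax fraction of confounding left is exactly $(\Gamma-1)/(\Gamma+1)$. The optimal methods come from the polar decomposition of the donors' cross-domain regression operator. They need no second proxy, completeness, monotonicity or additivity. We also construct a synthetic control whose finite-sample bias is controlled however weak the factors are. With $J$ donors, smoothness $\beta$ and dimension $d$, it attains the minimax rate $\sqrt\delta+J^{-\beta/(4\beta+d)}$ up to a logarithm.

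\medskip\noindent
{\bf Keywords:} Causal Inference; Data Fusion; Equi-Confounding; Minimax Bias; Synthetic Control
\end{abstract}

\section{Introduction}

Some interventions begin at the same moment as the outcome they are meant to change. A vaccination campaign launched together with the vaccine is an example. The treated unit then has no untreated history, and neither difference-in-differences nor the synthetic control method \citep{abadie} applies.

\citet{yang} proposed replacing the missing history with a \emph{reference domain}, an unaffected panel on the same units, such as the vaccination rates of another sub-population. They gave two methods. Equi-confounding data fusion assumes that confounding is equal in the two domains on a scale chosen in advance, either linear or logarithmic. Synthetic control data fusion avoids that choice by matching on the reference panel under a linear factor model. Its bias bound, however, contains a term from the latent factors that act only on the reference domain, and this term does not decrease with more periods or more donors. Such factors are to be expected, since two sub-populations of a city are never driven by exactly the same causes. Matching on them produces regression to the mean, much as transitory shocks do in \citet{ferman}. This leaves a basic question open. What can a reference domain deliver when the scale is unknown and each domain has latent factors of its own?

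We answer this question without a functional form for either domain. Matching requires the reference domain to reveal the shared confounder almost perfectly. We show that it is enough for the reference domain to reveal the confounder \emph{about as well as the target domain does}, even if both reveal it poorly. We measure the difference by a number $\delta\in[0,1]$, the largest gap between the two domains' $R^2$ for a function of the confounder.

Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that the minimax bias in standardized units equals $\sqrt\delta$. We also find the exact cost of requiring unbiasedness at $\delta=0$, which is a factor $\sqrt2$, and the exact minimax bias when the ratio of the two $R^2$ values is bounded. The optimal methods are explicit. Matching projects the donors' outcome onto functions of their reference data, and the projection shrinks it. Our methods rotate it into that space. Theorems~\ref{thm:finite} and~\ref{thm:rate} turn the rotation into a synthetic control for one treated unit and show that its bias has the optimal rate, up to a logarithm. The rate is polynomial even when the canonical correlations between the domains decay arbitrarily fast.

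A reference domain is a single proxy for the confounder. Proximal identification generally needs two proxies and a completeness condition \citep{miao}. Results for one proxy assume that the untreated outcome itself carries all the confounding \citep{park}, that the model is linear and non-Gaussian \citep{kivva}, or that the proxy mechanism is known \citep{vollmer}. \citet{ghassami} obtain bounds from a nonnegative bridge function. Changes-in-changes and its extensions allow an unknown scale, but require a monotone or cyclically monotone map between the outcomes \citep{athey,sofer,torous}. Our results need no such map to exist. The closest precedent for our method is the standardized change score \citep{kenny}, which uses the diagonal regression slope of \citet{frisch}. It is the special case with one linear feature in each domain. Sensitivity parameters based on $R^2$ are familiar from \citet{cinelli}. To our knowledge, the exact minimax values and the rate proved here are new.

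Section~\ref{sec:desc} sets up the problem. Section~\ref{sec:equi} gives identification and the exact minimax bias. Section~\ref{sec:sc} treats estimation. Section~\ref{sec:factor} applies the results to the factor model of \citet{yang}, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Problem Description}\label{sec:desc}

There are $J+1$ units. Unit 1 is treated in all $S$ periods of the target domain, and the donors $i=2,\dots,J+1$ are never treated. The \emph{reference record} $\bF_i$ consists of the covariates of unit $i$ and its reference outcomes $F_{i,1},\dots,F_{i,T}$. The \emph{target record} $\bY_i$ consists of its covariates and its untreated outcomes $Y^{(0)}_{i,1},\dots,Y^{(0)}_{i,S}$. Write $g_0(\bY_i)=S^{-1}\sum_sY_{i,s}^{(0)}$, and let $Y_i$ be the time average of the observed target outcomes.

We observe $\bF_i$ for every unit. By consistency, we observe $\bY_i$ for the donors, so that $Y_i=g_0(\bY_i)$ for $i\ge2$. For unit 1 we observe the treated path. The parameter of interest is the effect on the treated unit,
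\[
\psi_0=\E[Y_1]-\E[g_0(\bY_1)].
\]

\begin{assumption}[Shared confounder]\label{as:shared}
Units are independent. Each has a latent variable $U_i$ in a standard Borel space. Given $U_i$, the records $\bF_i$ and $\bY_i$ are independent, with conditional laws that do not depend on $i$. The donors have $U_i\sim\pi$, and the treated unit has $U_1\sim\pi_1$.
\end{assumption}

The variable $U_i$ contains the covariates and the factors shared by the domains. The remaining randomness in each record represents domain-specific factors and shocks. These may have any dimension and any serial dependence, and may enter in any form. We write $(U,\bF,\bY)$ for a generic donor. All $L^2$ spaces are real and refer to the donor law.

The analyst chooses closed subspaces $\cH_F\subseteq L^2(\bF)$ and $\cH_Y\subseteq L^2(\bY)$ of \emph{features}. Both contain the constants, and $g_0\in\cH_Y$. The leading choices are all affine functions (linear features) and all square-integrable functions (unrestricted features). Define contractions into $L^2(\pi)$ by
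\[
Ah=\E[h(\bF)\mid U],\quad h\in\cH_F,\qquad Bg=\E[g(\bY)\mid U],\quad g\in\cH_Y.
\]
Neither is observable. The operator $C=A^*B$ is observable, because conditional independence gives
\[
\langle h,Cg\rangle=\E[h(\bF)g(\bY)].
\]
Thus $Cg$ is the donor regression of $g(\bY)$ on the reference features.

\begin{assumption}[Finite selection]\label{as:sel}
There is $\Lambda<\infty$ such that, for all $h\in\cH_F$ and $g\in\cH_Y$, the expectations below are well defined and
\[
\big|\E[h(\bF_1)-g(\bY_1)]-\E[h(\bF)-g(\bY)]\big|\le\Lambda\,\mathrm{sd}_\pi(Ah-Bg).
\]
\end{assumption}

By the Cauchy--Schwarz inequality, one can take $\Lambda^2=\chi^2(\pi_1\|\pi)$ whenever this is finite. In a linear factor model with linear features, $U_1$ may be any fixed point, and $\Lambda$ is its Mahalanobis distance from the donor mean. The treated unit then need not lie in the donors' convex hull. None of our methods uses the value of $\Lambda$.

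Let $g_c=g_0-\E[g_0(\bY)]$, and put
\[
\sigma_Y=\|g_c\|,\qquad\sigma_U=\|Bg_c\|\le\sigma_Y .
\]
These are the donor standard deviations of the outcome and of its confounded part. An operator $K:\cH_Y\to\cH_F$ that maps centered features to centered features defines the fusion estimand
\[
\psi(K)=\E[Y_1]-\E[g_0(\bY)]-\E[(Kg_c)(\bF_1)].
\]
Since $\psi(K)-\psi_0=\E[g_c(\bY_1)-(Kg_c)(\bF_1)]$, Assumption~\ref{as:sel} gives
\begin{equation}\label{eq:bias}
|\psi(K)-\psi_0|\le\Lambda\,\|(AK-B)g_c\|.
\end{equation}
The choice $K=0$ compares the treated unit with the donor mean, and has bias at most $\Lambda\sigma_U$. We call the choice $K=C$ \emph{matching}. With linear features, it is the population version of the synthetic control whose weights have least Euclidean norm among those that sum to one and fit the reference record exactly. Our task is to make $AK-B$ small knowing only $A^*B$.

\section{Scale-Free Equi-Confounding Data Fusion}\label{sec:equi}

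\subsection{The Informativeness Gap}

Let $a(U)$ have mean zero and variance one. The shares of its variance explained by the two sets of features are $R_F^2(a)=\|A^*a\|^2$ and $R_Y^2(a)=\|B^*a\|^2$. We define the \emph{informativeness gap} as
\[
\delta=\sup_a|R_F^2(a)-R_Y^2(a)|=\|AA^*-BB^*\|.
\]
The equality holds because $AA^*$ and $BB^*$ are self-adjoint and fix the constants. We call the case $\delta=0$ \emph{scale-free equi-confounding}. With unrestricted features, $\delta$ is unchanged by any one-to-one transformation of either record.

\begin{example}
Suppose the two sub-populations of a city have latent types that are independent draws from a city-specific distribution. Suppose each record is an unknown injective function of the corresponding type. Then $\delta=0$ for unrestricted features, however weakly the two types are related.
\end{example}

\begin{example}
Suppose $U$ is binary. Then $\delta$ is the absolute difference between two numbers, the $R^2$ of $U$ in each domain. It can be zero when one record is a single indicator and the other is a continuous path, so that no function of the first has the distribution of the second.
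\end{example}

Let $|C|=(C^*C)^{1/2}$. The \emph{polar factor} of $C$ is the unique operator $W$ that satisfies $C=W|C|$ and vanishes on $\ker C$. It is an isometry on $(\ker C)^\perp$. For $\lambda>0$, we also define
\begin{equation}\label{eq:Wl}
W_\lambda=Cf_\lambda(C^*C),\qquad f_\lambda(x)=\frac{2}{\lambda+\sqrt{\lambda^2+4x}} .
\end{equation}
Because $C1=1$ and $C^*1=1$, these operators map centered features to centered features.

For intuition, suppose $C$ has canonical correlations $\sigma_k>0$ and canonical variates $h_k,g_k$ \citep{hotelling}. Matching sends $g_k$ to $\sigma_kh_k$. The reverse regression used in single proxy control \citep{park} sends it to $h_k/\sigma_k$. The polar factor sends it to $h_k$. The operator $W_\lambda$ does nearly the same when $\sigma_k\gg\lambda$, and damps the pairs with $\sigma_k\ll\lambda$.

\begin{theorem}\label{thm:id}
Under Assumption~\ref{as:shared}, the following are equivalent.
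\begin{enumerate}
\item[(i)] $\delta=0$.
\item[(ii)] Every feature of either domain has a counterpart in the other with the same conditional mean given $U$ and no larger variance.
\item[(iii)] $AW=B$ and $BW^*=A$.
\end{enumerate}
If these conditions and Assumption~\ref{as:sel} hold, then $\E[g(\bY_1)]=\E[(Wg)(\bF_1)]$ for every $g\in\cH_Y$. In particular, $\psi_0=\psi(W)$.
\end{theorem}

In other words, the linear equi-confounding condition of \citet{yang} holds for the transformed reference outcome $(Wg_0)(\bF)$, and the donors determine the transformation. With unrestricted features, the whole distribution of the counterfactual path is identified. Neither $A$ nor $B$ needs to be injective or to have dense range.

\subsection{Exact Minimax Bias}

The gap will rarely be exactly zero, and Theorem~\ref{thm:id} says nothing about nearby models. The difficulty is that $W$ is a discontinuous function of $C$, so a small change in a weak canonical direction can change $W$ completely. Our main theorem shows that the causal conclusion is nevertheless stable, with constants that do not depend on the dimension or on the spectrum of $C$.

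\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:shared} and~\ref{as:sel} hold.
\begin{enumerate}
\item[(a)] If $\lambda>0$ and $\delta\le\lambda$, then
\[
|\psi(W_\lambda)-\psi_0|\le\Lambda\min\{\sigma_Y\sqrt\lambda,\ \sigma_U\}.
\]
\item[(b)] In every model,
\[
|\psi(W)-\psi_0|\le\Lambda\sigma_Y\sqrt{2\delta}.
\]
\item[(c)] Suppose that, for some $\Gamma\ge1$,
\begin{equation}\label{eq:ratio}
\Gamma^{-1}R_Y^2(a)\le R_F^2(a)\le\Gamma R_Y^2(a)\quad\text{for all }a .
\end{equation}
Then $|\psi(W)-\psi_0|\le(\sqrt\Gamma-1)\Lambda\sigma_U$, and
\[
\Big|\psi\Big(\frac{2\sqrt\Gamma}{1+\Gamma}\,W\Big)-\psi_0\Big|\le\frac{\Gamma-1}{\Gamma+1}\,\Lambda\sigma_U .
\]
\end{enumerate}
\end{theorem}

We next show that the three displayed bounds cannot be improved. A \emph{rule} is any real function of the law of the observed data. The expectation of an estimator is a rule, so the lower bounds apply to the bias of every estimator, with any number of donors.

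\begin{theorem}\label{thm:lower}
Let $\Psi$ be a rule, $\lambda\in(0,1]$ and $\Gamma\ge1$. Consider the models satisfying Assumption~\ref{as:shared} in which both records are single signs, all features are used, and $\Lambda^2=\chi^2(\pi_1\|\pi)\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Some model with $\delta=\lambda$ has $|\Psi-\psi_0|/(\Lambda\sigma_Y)\ge\sqrt\lambda$. More generally, let $\sigma\ge0$ and $\lambda^2+\sigma^2\le1$. Some model with $\delta=\lambda$ and donor correlation $\sigma$ has
\[
|\Psi-\psi_0|/(\Lambda\sigma_Y)\ge\lambda(\lambda^2+\sigma^2)^{-1/4}.
\]
\item[(b)] If $\Psi=\psi_0$ whenever $\delta=0$, then $\sup_{\delta\le\lambda}|\Psi-\psi_0|/(\Lambda\sigma_Y)\ge\sqrt{2\lambda}$.
\item[(c)] Some model satisfying \eqref{eq:ratio} has $|\Psi-\psi_0|/(\Lambda\sigma_U)\ge(\Gamma-1)/(\Gamma+1)$.
\end{enumerate}
\end{theorem}

The two theorems determine the minimax bias exactly. The problem with infinite-dimensional confounders and arbitrary nonlinear mechanisms has the same value as the problem with binary records.

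To illustrate the magnitudes, take one confounder and one linear feature in each domain, each with $R^2=1/2$. Matching leaves half of the confounding, reverse regression over-corrects by its full amount, and the polar factor removes it. If the two $R^2$ values are known only to agree within a factor $1.5$, the rule in part (c) leaves at most one fifth.

\begin{remark}
The ratio condition \eqref{eq:ratio} is best suited to finitely many features. With unrestricted features it is demanding, because it constrains functions of $U$ that both domains barely reveal. Such functions contribute little to $\delta$. The analyst can also influence $\delta$, for example by using fewer periods of the more informative domain.
\end{remark}

\section{Rotated Synthetic Control Data Fusion}\label{sec:sc}

We now take finite-dimensional feature spaces, with basis vectors $b_F$ and $b_Y$ and with $p$ features in total. Let $\hat\Sigma_{FF}$, $\hat\Sigma_{YY}$ and $\hat\Sigma_{FY}$ be the donor averages of $b_Fb_F^\top$, $b_Yb_Y^\top$ and $b_Fb_Y^\top$. Put
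\[
\hat C=\hat\Sigma_{FF}^{-1/2}\,\hat\Sigma_{FY}\,\hat\Sigma_{YY}^{-1/2}.
\]
Its polar factor $\hat W$ is obtained by replacing its nonzero singular values by one. The \emph{rotated synthetic control} estimator is
\begin{equation}\label{eq:est}
\hat\psi=Y_1-\sum_{i=2}^{J+1}w_iY_i,\qquad
w_i=\frac1J\,b_F(\bF_1)^\top\hat\Sigma_{FF}^{-1/2}\,\hat W\,\hat\Sigma_{YY}^{-1/2}\,b_Y(\bY_i).
\end{equation}
The weights do not depend on the choice of bases. They may be negative, but they sum to one and exactly balance every covariate included in both feature spaces. There is therefore no budget to divide between fitting covariates and fitting reference outcomes.

For the analysis, take both bases orthonormal in the donor population. Let $e_J$ be the largest operator-norm error of the three sample matrices. Let $\sigma_0$ be the smallest singular value of $C$ if $C$ is invertible, and zero otherwise. Write $\cD$ for the donor data.

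\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{as:shared} and~\ref{as:sel} hold, and put $x=\delta+14e_J$. On the event $e_J\le1/2$, with the convention $0/0=0$,
\begin{equation}\label{eq:finite}
\big|\E[\hat\psi\mid\cD]-\psi_0\big|\le
\sigma_Y\sqrt{1+\Lambda^2}\left\{\frac{\sqrt2\,x}{\sqrt{\max(x,\sigma_0)}}+\frac52e_J\right\}.
\end{equation}
If $\|b_F(\bF)\|^2+\|b_Y(\bY)\|^2\le\kappa p$ almost surely, then for $0<t\le1$,
\[
P(e_J\ge t)\le2p\exp\{-Jt^2/(5\kappa p)\}.
\]
\end{theorem}

With high probability, the conditional bias is thus of order at most $\sqrt\delta+(p\log J/J)^{1/4}$. This requires no knowledge of the number of factors and no lower bound on their strength. When the canonical correlations are bounded away from zero, the same estimator achieves $\delta+(p\log J/J)^{1/2}$. Theorem~\ref{thm:lower}(a) shows that the joint dependence on $\delta$ and $\sigma_0$ has the right order.

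\subsection{The Nonparametric Minimax Rate}

Fix $d\ge1$, $\beta>0$ and $L\ge2$. For $\bar\delta\in[0,1]$, let $\cP(\bar\delta)$ contain the models that satisfy Assumption~\ref{as:shared} and the following conditions.
\begin{enumerate}
\item Both records are paths in $[0,1]^d$, each with a donor density between $1/L$ and $L$. The function $g_0$ is the coordinate average, and $|Y_1|\le1$.
\item Whenever $\|a\|_{L^2(\pi)}\le1$, the functions $\E[a(U)\mid\bF=\cdot\,]$ and $\E[a(U)\mid\bY=\cdot\,]$ have $\beta$-H\"older norm at most $L$.
\item $\chi^2(\pi_1\|\pi)\le1$, and the gap for unrestricted features is at most $\bar\delta$.
\end{enumerate}
The dimension of $U$ is unrestricted, and the canonical correlations may decay at any speed.

In each domain, use as features the piecewise polynomials of degree at most $\lceil\beta\rceil$ on $m^d$ equal cubes, where $m=\lceil(J/\log J)^{1/(4\beta+d)}\rceil$. Write \eqref{eq:est} as $\hat\psi=Y_1-\hat h(\bF_1)$. As a safeguard, replace $\hat h$ by zero if $\hat\Sigma_{FF}$ or $\hat\Sigma_{YY}$ is singular, or if the Lebesgue integral of $\hat h^2$ exceeds $3L$.

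\begin{theorem}\label{thm:rate}
Let $J\ge2$ and $\bar\delta\in[0,1]$.
\begin{enumerate}
\item[(a)] Throughout $\cP(\bar\delta)$, this estimator satisfies $\E[\hat\psi^2]\le9L^3$ and
\[
\E\big|\E[\hat\psi\mid\cD]-\psi_0\big|\le c_1\Big\{\sqrt{\bar\delta}+(\log J/J)^{\beta/(4\beta+d)}\Big\}.
\]
\item[(b)] Every estimator $\tilde\psi$ with $\sup_{\cP(\bar\delta)}\E[\tilde\psi^2]\le V$ satisfies
\[
\sup_{\cP(\bar\delta)}\big|\E[\tilde\psi]-\psi_0\big|\ge c_2\Big\{\sqrt{\bar\delta}+J^{-\beta/(4\beta+d)}\Big\}.
\]
\end{enumerate}
The positive constants $c_1$ and $c_2$ depend only on $(d,\beta,L)$ and $(d,\beta,V)$, respectively.
\end{theorem}

Part (a) also bounds the unconditional bias, and the estimator does not use $\bar\delta$. The moment condition in part (b) excludes estimators that reduce bias by letting their variance diverge. We follow \citet{yang} in using bias as the criterion, since the treated unit's own domain-specific factors contribute a variance that no number of donors removes.

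\section{Application to the Two-Domain Factor Model}\label{sec:factor}

In vector form, the factor model of \citet[Assumption 5]{yang} is
\begin{equation}\label{eq:factor}
(F_{i,t})_{t\le T}=\rho_F+\Phi_FZ_i+\Theta_F\mu_i+\xi_i^F,\qquad
(Y^{(0)}_{i,s})_{s\le S}=\rho_Y+\Phi_YX_i+\Theta_Y\mu_i+\xi_i^Y .
\end{equation}
Here $X_i$ and $Z_i$ are covariates, $\mu_i$ holds the shared factors, and $\xi_i^F$ and $\xi_i^Y$ collect the domain-specific factors and shocks.

Put $U_i=(X_i,Z_i,\mu_i)$. We take the donors' $U_i$ to be i.i.d.\ with nonsingular covariance, while $U_1$ and the treatment effects are fixed. The vectors $\xi^F_i$ and $\xi^Y_i$ are centered, i.i.d.\ over all units, and independent of each other and of the $U_i$. Their covariances $\Omega_F$ and $\Omega_Y$ are nonsingular. We use linear features, with $(X_i,Z_i)$ in both records.

Let $m_i$ be the residual of $\mu_i$ from its donor-population regression on $(1,X_i,Z_i)$. Rescale the factors so that this residual has identity covariance. Define
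\[
\cI_F=\Theta_F^\top\Omega_F^{-1}\Theta_F,\qquad\cI_Y=\Theta_Y^\top\Omega_Y^{-1}\Theta_Y,
\]
and let $\vartheta^\top$ be the average row of $\Theta_Y$.

\begin{corollary}\label{cor:factor}
In model \eqref{eq:factor},
\[
\delta=\big\|(I+\cI_F)^{-1}-(I+\cI_Y)^{-1}\big\|,\qquad
\psi(C)-\psi_0=\vartheta^\top(I+\cI_F)^{-1}m_1 .
\]
Suppose further that $\Omega_F=\Theta_F\Xi\Theta_F^\top+s_F^2I$ and $\Omega_Y=\Theta_Y\Xi\Theta_Y^\top+s_Y^2I$ for an unknown $\Xi\succeq0$, with $s_F,s_Y\le\bar s$. Suppose also that $\Theta_F^\top\Theta_F\succeq\ell TI$ and $\Theta_Y^\top\Theta_Y\succeq\ell SI$ for some $\ell>0$. Then, with $\eta=\bar s^2/\{\ell\min(T,S)\}$,
\[
\delta\le\eta,\qquad|\psi(W)-\psi_0|\le\Lambda\sigma_U\,\eta/2,
\]
whereas $(I+\cI_F)^{-1}\to\Xi(I+\Xi)^{-1}$ as $T\to\infty$.
\end{corollary}

In the second part, each sub-population deviates persistently from the shared factors, with the same covariance $\Xi$, and the deviations have the same loadings as those factors. No length of panel can separate the two. The bias of matching persists, while the bias of the rotation vanishes with the panel lengths for every $\Xi$.

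\subsection{Placebo Intervals}

Placebo comparisons treat unit 1 as if it were a donor, which is not justified when it was selected on $U$. The rotation restores the comparison approximately. Set aside $n$ further donors that are not used to compute $\hat h$. Let $\hat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of their absolute residuals $|Y_i-\hat h(\bF_i)|$, or infinity if that index exceeds $n$.

\begin{corollary}\label{cor:placebo}
In model \eqref{eq:factor}, suppose the time average of $\xi_i^Y$ has a density bounded by $\bar f$. Let $b_J$ be the right side of \eqref{eq:finite}. For every value of $U_1$, on the event $e_J\le1/2$,
\[
P\big(|\hat\psi-\psi_0|\le\hat q\mid\cD\big)\ge1-\alpha-2\bar f\,b_J .
\]
\end{corollary}

\section{Conclusion}\label{sec:conc}

We determined the worst-case bias of using a reference domain in place of a pre-intervention period, as an exact function of how much the domains differ in their information about the shared confounder. The optimal methods rotate the outcome between the two feature spaces, and the sample rotation is rate-optimal up to a logarithm.

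The results have limits. The gap is a sensitivity parameter and is not identified. A small gap neither implies nor follows from the mean restrictions of \citet{yang}, and matching remains preferable when the reference domain reveals the confounder and the target domain does not. The minimax values are worst cases over donor laws, and we have not characterized the identified set at each law. Finally, the estimation bounds require i.i.d.\ donors that outnumber the features, so a study with about twenty donors could use only a few summaries of each panel.

\appendix
\section{Proofs}

Throughout, $G_F=AA^*$ and $G_Y=BB^*$, and $\preceq$ is the usual order on self-adjoint operators.

\subsection*{Proof of Theorem~\ref{thm:id}}

Assume (i). We use the factorization argument of \citet{douglas}. Since $\|A^*a\|=\|B^*a\|$ for all $a$, the map $B^*a\mapsto A^*a$ is well defined and extends to an isometry on $(\ker B)^\perp$. Extend it by zero on $\ker B$, and call the result $V$. Then $A^*=VB^*$, and $V^*V$ is the projection onto $(\ker B)^\perp$. Hence $A=BV^*$ and $AV=B$. Moreover, $C=VB^*B$ and $C^*C=(B^*B)^2$. It follows that $|C|=B^*B$ and $\ker C=\ker B$, so $V=W$. This proves (iii).

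Condition (iii) implies (ii), because $W$ and $W^*$ are contractions and features with equal conditional means have equal means.

Under (ii), $A$ and $B$ map their unit balls onto the same set. Therefore
\[
\|A^*a\|=\sup_{\|h\|\le1}\langle a,Ah\rangle=\sup_{\|g\|\le1}\langle a,Bg\rangle=\|B^*a\|,
\]
which is (i). The last assertion follows from Assumption~\ref{as:sel} with $h=Wg$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

By \eqref{eq:bias}, it suffices to bound $\|(AK-B)g_c\|$ in each case.

\paragraph{Part (a).} Define the positive operator
\[
M=Af_\lambda(CC^*)A^*
\]
on $L^2(\pi)$. We have $f_\lambda(CC^*)C=Cf_\lambda(C^*C)$, $A^*G_YA=CC^*$, and $xf_\lambda(x)^2+\lambda f_\lambda(x)=1$. These give
\begin{equation}\label{eq:riccati}
AW_\lambda=MB,\qquad MG_YM+\lambda M=G_F .
\end{equation}

We first use the inequality $G_F-G_Y\preceq\lambda I$ to show that $M\preceq I$. Let $t=\|M\|$, and choose unit vectors $u_n$ with $Mu_n-tu_n\to0$. By \eqref{eq:riccati},
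\[
\lambda\ge\langle u_n,(G_F-G_Y)u_n\rangle=(t^2-1)\langle u_n,G_Yu_n\rangle+\lambda t+o(1).
\]
This is impossible if $t>1$. Thus $N=I-M$ satisfies $0\preceq N\preceq I$. Since $B-AW_\lambda=NB$, we obtain $\|(AW_\lambda-B)g_c\|\le\sigma_U$.

We next use the inequality $G_Y-G_F\preceq\lambda I$. By \eqref{eq:riccati},
\[
G_Y-MG_YM=G_Y-G_F+\lambda M\preceq\lambda(I+M).
\]
Multiply on the left and right by $M^k$, and sum over $0\le k<n$. The left side telescopes:
\[
G_Y-M^nG_YM^n\preceq\lambda(I+M)\sum_{k<n}M^{2k}.
\]
Now multiply on the left and right by $N$:
\[
NG_YN-NM^nG_YM^nN\preceq\lambda N(I-M^{2n})\preceq\lambda I .
\]
We have $\|NM^n\|\le\max_{0\le t\le1}(1-t)t^n\to0$. Hence $NG_YN\preceq\lambda I$, and
\[
\|AW_\lambda-B\|^2=\|NG_YN\|\le\lambda .
\]

\paragraph{Part (b).} This is the case $e=0$ of the next lemma, which we also need for estimation. Related inequalities in the Hilbert--Schmidt norm appear in \citet{powers} and \citet{tu}. Here we need the operator norm, and we need the rotation to be computed from an inexact $C$.

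\begin{lemma}\label{lem:polar}
Let $\|AA^*-BB^*\|\le\delta$ and $\|\tilde C-A^*B\|\le e$, and let $\tilde W$ be the polar factor of $\tilde C$. Then
\[
\|A\tilde W-B\|^2\le2(\delta+4e).
\]
If $A^*B$ is an invertible matrix with smallest singular value $\sigma_0$, then also
\[
\|A\tilde W-B\|^2\le2(\delta+4e)^2/\sigma_0 .
\]
\end{lemma}

\begin{proof}
Let $\Pi=I-\tilde W\tilde W^*$, the projection onto the orthogonal complement of the range of $\tilde C$. On $\cH_Y\oplus\cH_F$, define
\[
V(g,h)=\tilde Wg+\Pi h,\qquad A_1=AV,\qquad B_1(g,h)=Bg .
\]
Then $VV^*=I$, so $\Delta=A_1A_1^*-B_1B_1^*$ has norm at most $\delta$. Let $P=A_1^*B_1$. Since $\tilde W^*\tilde C=|\tilde C|$ and $\Pi\tilde C=0$, the operator $P$ is within $e$ of the positive operator $\mathrm{diag}(|\tilde C|,0)$. In particular, $\|P^*-P\|\le2e$, and $\langle v,Pv\rangle\ge-e$ for unit vectors $v$.

Put $D=A_1-B_1$, $Q=A_1+B_1$ and $s=\|D\|$. Then $\|A\tilde W-B\|\le s$, and we may assume $s>0$. Expanding the products gives
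\[
2\Delta=DQ^*+QD^*,\qquad Q^*D-D^*Q=2(P^*-P),\qquad\|Qv\|^2=\|Dv\|^2+4\langle v,Pv\rangle .
\]
The first two identities imply
\[
DD^*Q+QD^*D=2\Delta D-2D(P^*-P).
\]
The right side has norm at most $(2\delta+4e)s$. Choose unit vectors $v_n$ with $D^*Dv_n-s^2v_n\to0$, and apply the identity to them. Since $DD^*+s^2I\succeq s^2I$,
\begin{equation}\label{eq:key}
s^2\|Qv_n\|\le\|(DD^*+s^2I)Qv_n\|\le(2\delta+4e)s+o(1).
\end{equation}
The third identity gives $\|Qv_n\|^2\ge s^2-4e-o(1)$. Thus $s^2(s^2-4e)\le(2\delta+4e)^2$, which forces $s^2\le2\delta+8e$.

The second claim follows from the first if $4e\ge\sigma_0$. Otherwise $\tilde C$ is invertible, $\Pi=0$, and $|\tilde C|\succeq(\sigma_0-e)I$. The operator $D$ then vanishes on the second summand, so we may take $v_n$ in the first. There $\langle v_n,Pv_n\rangle\ge\sigma_0-2e\ge\sigma_0/2$, and so $\|Qv_n\|^2\ge2\sigma_0$. Now \eqref{eq:key} gives $s^2\le2(\delta+2e)^2/\sigma_0$.
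\end{proof}

\paragraph{Part (c).} The operator $M$ constructed below is the classical positive solution of $MG_YM=G_F$ \citep{pedersen,bhatia}. We derive the properties we need directly.

Condition \eqref{eq:ratio} says that $\Gamma^{-1}G_Y\preceq G_F\preceq\Gamma G_Y$. Since $C^*C=B^*G_FB$,
\[
\Gamma^{-1}(B^*B)^2\preceq C^*C\preceq\Gamma(B^*B)^2 .
\]
The square root preserves the order of positive operators, so
\[
\Gamma^{-1/2}B^*B\preceq|C|\preceq\Gamma^{1/2}B^*B .
\]
Let $\mathcal R$ be the closure of the range of $B$. By the last display, $(Bg,Bg')\mapsto\langle g,|C|g'\rangle$ is well defined and extends to a bounded symmetric form on $\mathcal R$. It is represented by an operator $M$ on $\mathcal R$ with
\[
\Gamma^{-1/2}I\preceq M\preceq\Gamma^{1/2}I,\qquad B^*MB=|C|=C^*W=B^*AW .
\]
Because $G_F\preceq\Gamma G_Y$, we have $\ker B^*\subseteq\ker A^*$, so the range of $A$ lies in $\mathcal R$. Since $B^*$ is injective on $\mathcal R$, we conclude that $AW=MB$. For any $c>0$, therefore,
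\[
\|(cAW-B)g_c\|\le\max\{|c\Gamma^{1/2}-1|,\ |c\Gamma^{-1/2}-1|\}\,\sigma_U .
\]
The choices $c=1$ and $c=2\sqrt\Gamma/(1+\Gamma)$ give the two claims. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $U=(U',U'')$ be a pair of signs with donor means zero and donor correlation $\varrho$. Let the records be conditionally independent signs with
\[
\E[\bF\mid U]=aU',\qquad\E[\bY\mid U]=bU'',\qquad a,b\in(0,1].
\]
Set the observed treated outcome to zero. Then $\sigma_Y=1$, $\sigma_U=b$ and $\psi_0=-b\,\E[U_1'']$. The law of the observed data depends only on the two numbers $ab\varrho$ and $a\,\E[U_1']$.

On centered functions, $G_F$ and $G_Y$ are $a^2$ and $b^2$ times the projections onto $U'$ and $U''$. When $a=b$, it follows that $\delta=a^2\sqrt{1-\varrho^2}$.

\paragraph{Part (a).} Take $a=b=(\lambda^2+\sigma^2)^{1/4}$ and $\varrho=\sigma/a^2$. The gap is $\lambda$, and the donor correlation is $\sigma$. Consider the two treated laws
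\[
d\pi_1/d\pi=1\pm\tfrac12(U''-\varrho U').
\]
Both have $\E[U_1']=0$ and $\Lambda=\frac12\sqrt{1-\varrho^2}$. They give the same observed law, and the effects $\mp\frac12a(1-\varrho^2)$. In one of them, $|\Psi-\psi_0|/\Lambda\ge a\sqrt{1-\varrho^2}=\lambda/a$.

\paragraph{Part (b).} Take $a=b=\sqrt\lambda$, $\varrho\in(0,1)$ and $t=\sqrt\varrho/2$, and let $d\pi_1/d\pi=1+t(U'-U'')$. Then $\delta\le\lambda$ and $\Lambda=t\sqrt{2(1-\varrho)}$. With $z=\sqrt\lambda\,t(1-\varrho)$, we have $\E[\bF_1]=z$ and $\psi_0=z$.

Compare this with the model in which $U'=U''$, $a=b=\sqrt{\lambda\varrho}$ and $\E[U_1']=(1-\varrho)/2$. That model has the same observed law, gap zero, and effect $-z$. Hence $\Psi=-z$ in both. In the first model,
\[
|\Psi-\psi_0|/\Lambda=2z/\Lambda=\sqrt{2\lambda(1-\varrho)}.
\]
Let $\varrho\downarrow0$.

\paragraph{Part (c).} Take $U'=U''$, and let $(a,b)$ be either $(1,\Gamma^{-1/2})$ or $(\Gamma^{-1/2},1)$. In each case set $\E[U_1']=\Gamma^{-1/2}/a$, which is also the value of $\Lambda$. Both models satisfy \eqref{eq:ratio}, and they have the same observed law. Their effects are $-1/\Gamma$ and $-1$, and in each $\Lambda\sigma_U=|\psi_0|$. If $\Psi$ has relative error at most $r$ in both, the triangle inequality gives $1-1/\Gamma\le r(1+1/\Gamma)$. \qed

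\subsection*{Proof of Theorem~\ref{thm:finite}}

A change of bases multiplies the whitened features by orthogonal matrices and leaves the weights unchanged. We work in population-orthonormal bases and identify features with their coefficient vectors. For $g\in\cH_Y$,
\[
\sum_iw_ig(\bY_i)=(\hat Kg)(\bF_1),\qquad\hat K=\hat\Sigma_{FF}^{-1/2}\,\hat W\,\hat\Sigma_{YY}^{1/2}.
\]

Suppose $h(\bF_i)=g(\bY_i)$ for every donor. Put $\tilde h=\hat\Sigma_{FF}^{1/2}h$ and $\tilde g=\hat\Sigma_{YY}^{1/2}g$. Then $\hat C\tilde g=\tilde h$ and $\hat C^\top\tilde h=\tilde g$. Hence $\hat W\tilde g=\tilde h$ and $\hat Kg=h$. This proves that common features are balanced, and in particular that the weights sum to one.

Unit 1 is independent of $\cD$, so
\[
\E[\hat\psi\mid\cD]-\psi_0=\E[g_c(\bY_1)-(\hat Kg_c)(\bF_1)\mid\cD].
\]
Let $\hat a=(B-A\hat K)g_c$. By Assumption~\ref{as:sel}, the absolute value of the right side is at most
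\begin{equation}\label{eq:ahat}
\Big|\int\hat a\,d\pi\Big|+\Lambda\,\mathrm{sd}_\pi(\hat a)\le\sqrt{1+\Lambda^2}\,\|\hat a\|\le\sigma_Y\sqrt{1+\Lambda^2}\,\|A\hat K-B\| .
\end{equation}

When $e_J\le1/2$, each of the four matrices $\hat\Sigma_{FF}^{\pm1/2}$ and $\hat\Sigma_{YY}^{\pm1/2}$ is within $e_J$ of the identity. Both $\hat C$ and $\hat W$ are contractions, and $2e_J+e_J^2\le\frac52e_J$. Therefore
\[
\|\hat K-\hat W\|\le\tfrac52e_J,\qquad\|\hat\Sigma_{FY}-\hat C\|\le\tfrac52e_J,\qquad\|\hat C-C\|\le\tfrac72e_J .
\]
Lemma~\ref{lem:polar} with $e=\frac72e_J$ gives $\|A\hat W-B\|\le\sqrt2\,x/\sqrt{\max(x,\sigma_0)}$. Since $\|A\|\le1$, the triangle inequality and \eqref{eq:ahat} prove \eqref{eq:finite}.

For the tail bound, we use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp}. If $H_i$ are independent centered symmetric $p\times p$ matrices with $\|H_i\|\le R$ and $\|\sum_i\E H_i^2\|\le v$, then
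\[
P\Big(\Big\|\sum_iH_i\Big\|\ge u\Big)\le2p\exp\{-u^2/(2v+2Ru/3)\}.
\]
Stack the two feature vectors of donor $i$ into $b_i$, and take $H_i=b_ib_i^\top-\E[b_ib_i^\top]$. Since $\|\E[b_ib_i^\top]\|\le2$, we may take $R=\kappa p$ and $v=2J\kappa p$. The three errors defining $e_J$ are blocks of $J^{-1}\sum_iH_i$. Setting $u=Jt$ finishes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:rate}}

\paragraph{Upper bound.} Here $c$ denotes constants that depend only on $(d,\beta,L)$, and $A$ and $B$ refer to unrestricted features. Let $\Pi_F$ and $\Pi_Y$ be the orthogonal projections onto the piecewise polynomials. Taylor approximation on each cube gives
\[
\|(I-\Pi_F)A^*\|\le cm^{-\beta},\qquad\|(I-\Pi_Y)B^*\|\le cm^{-\beta}.
\]
We have $\|AA^*-A\Pi_FA^*\|=\|(I-\Pi_F)A^*\|^2$, and likewise for $B$. The gap for the chosen features is therefore at most $\bar\delta+cm^{-2\beta}$. These features contain $g_0$, and Assumption~\ref{as:sel} holds with $\Lambda=1$.

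The number of features satisfies $m^d\le p\le cm^d$. The lower bound on the density and the equivalence of norms for polynomials of fixed degree give
\[
\|b_F(f)\|^2=\sup\{h(f)^2:\ h\text{ a chosen feature},\ \|h\|=1\}\le cm^d .
\]
The same holds for $b_Y$. By Theorem~\ref{thm:finite}, for $J$ larger than a constant, with probability at least $1-1/J$,
\[
e_J\le c\sqrt{m^d\log J/J}\le cm^{-2\beta}\le1/2 .
\]
On this event $\|\hat K\|^2\le3$. Hence $\int\hat h^2\le3L$, and the safeguard is inactive. By \eqref{eq:finite}, the conditional bias is then at most $c(\sqrt{\bar\delta}+m^{-\beta})$.

The law of $\bF_1$ has density $A^*(d\pi_1/d\pi)$ with respect to the donor law of $\bF$. Since $\|d\pi_1/d\pi\|\le\sqrt2$, this density is at most $\sqrt2L$. The safeguard thus ensures that $\E[\hat h(\bF_1)^2\mid\cD]\le3\sqrt2L^3$ on every sample. It follows that $\E[\hat\psi^2]\le2+6\sqrt2L^3\le9L^3$, and that the conditional bias is always at most $c$. The exceptional event contributes at most $c/J$. Small values of $J$ are covered by enlarging $c_1$.

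\paragraph{Lower bound.} We use a hypercube of alternatives in the manner of Assouad. Inner products in this part refer to Lebesgue measure.

Put $\gamma=(12d)^{-1/2}$ and $v=(g_0-\frac12)/\gamma$. Then $\int v=0$, $\|v\|=1$ and $\langle g_0,v\rangle=\gamma$. Fix a smooth function $\zeta$ with compact support in $(0,1)^d$ such that $\int\zeta=0$ and $\|\zeta\|=1$. Let $m=\lceil J^{1/(4\beta+d)}\rceil$. For signs $\omega_k$ indexed by $k\in\{0,\dots,m-1\}^d$, define
\[
u_\omega(f)=\sum_k\omega_k\,\zeta(mf-k).
\]
Then $\int u_\omega=0$ and $\|u_\omega\|=1$.

Let $U$ be a uniform sign among donors. Given $U$, let the two records be independent with densities
\[
1+\tau Uu_\omega(f)\qquad\text{and}\qquad1+\tau Uv(y),\qquad\tau=c_0m^{-\beta}.
\]
Choose $c_0\le1$ small enough that $\tau u_\omega$ and $c_0v$ have H\"older norm, and hence supremum, at most $1/2$. This choice depends only on $(d,\beta)$. Both donor marginals are uniform, with $\E[U\mid\bF]=\tau u_\omega(\bF)$ and $\E[U\mid\bY]=\tau v(\bY)$. Both $R^2$ values equal $\tau^2$, so the gap is zero. Fix $U_1=1$ or $U_1=-1$, and set the treated path to zero. These models belong to $\cP(0)$, and
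\[
\psi_0=-\tfrac12-U_1\tau\gamma .
\]

Write the estimator as $\tilde\psi=-h(\bF_1)$, where $h$ depends on $\cD$. Any extra randomization can be averaged out first. Averaging the moment condition over the two values of $U_1$ gives $\E_\omega\|h\|^2\le V$. Subtracting the biases at these two values shows that the larger absolute bias is at least
\begin{equation}\label{eq:lb}
\tau\,\big|\gamma-\E_\omega\langle h,u_\omega\rangle\big| .
\end{equation}

A donor's pair of records has density $1+\tau^2u_\omega(f)v(y)\ge3/4$. If two sign vectors differ in one coordinate, the $\chi^2$ divergence between these densities is at most $\frac{16}3\tau^4m^{-d}$. The Kullback--Leibler divergence between the two laws of $\cD$ is therefore at most $\frac{16}3J\tau^4m^{-d}\le\frac{16}3c_0^4$. By Pinsker's inequality, their total variation distance is at most $2c_0^2$.

Now draw $\omega$ uniformly, and write $\omega_{-k}$ for all its coordinates except the $k$-th. The quantity $\E|\E[\omega_k\mid\cD,\omega_{-k}]|$ is an average of the total variation distances just bounded. By Jensen's inequality,
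\[
\E\big(\E[\omega_k\mid\cD]\big)^2\le\E\big|\E[\omega_k\mid\cD,\omega_{-k}]\big|\le2c_0^2 .
\]
The bumps have disjoint supports, so $\E\|\E[u_\omega\mid\cD]\|^2\le2c_0^2$. It follows that
\[
\E\langle h,u_\omega\rangle=\E\big\langle h,\E[u_\omega\mid\cD]\big\rangle\le\sqrt{2V}\,c_0 .
\]
Decrease $c_0$ so that the right side is at most $\gamma/2$. For some $\omega$, the quantity \eqref{eq:lb} is then at least $\tau\gamma/2$, which is of order $J^{-\beta/(4\beta+d)}$.

Finally, let $\bF$ be uniform and independent of $U$, and give $\bY$ the conditional density $1+c_0\sqrt{\bar\delta}\,Uv$. The gap is $c_0^2\bar\delta\le\bar\delta$. The two values of $U_1$ give the same observed law, and effects that differ by $2c_0\gamma\sqrt{\bar\delta}$. One of the two absolute biases is therefore at least $c_0\gamma\sqrt{\bar\delta}$. The larger of our two lower bounds is at least half their sum. \qed

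\subsection*{Proof of Corollary~\ref{cor:factor}}

Write $m$ for the residual of a generic donor. The space $\cH_F$ is the orthogonal sum of the span of $(1,X,Z)$ and the span of the coordinates of $\Theta_Fm+\xi^F$. Hence $G_F$ is the identity on the span of $(1,X,Z)$, and it vanishes on functions orthogonal to all affine functions of $U$. On the functions $c^\top m$, it acts by the matrix
\[
\Theta_F^\top(\Theta_F\Theta_F^\top+\Omega_F)^{-1}\Theta_F=I-(I+\cI_F)^{-1},
\]
where we used the Woodbury identity. The same description holds for $G_Y$, and the formula for $\delta$ follows.

The function $Bg_c$ equals $\vartheta^\top m$ plus an affine function of the covariates. The bias of matching is the value at $U_1$ of $(B-AC)g_c=(I-G_F)Bg_c$. This gives the second formula.

Under the additional conditions, put $N_F=\Xi+s_F^2(\Theta_F^\top\Theta_F)^{-1}$, and define $N_Y$ in the same way. Then $\Omega_F\Theta_F(\Theta_F^\top\Theta_F)^{-1}=\Theta_FN_F$. Multiplying on the left by $\Theta_F^\top\Omega_F^{-1}$ gives $\cI_F=N_F^{-1}$. Thus $G_F$ and $G_Y$ act on the functions $c^\top m$ by $(I+N_F)^{-1}$ and $(I+N_Y)^{-1}$.

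The matrix $N_F-N_Y$ is a difference of two positive matrices of norm at most $\eta$, so $\|N_F-N_Y\|\le\eta$. The resolvent identity gives $\delta\le\eta$. Also $I+N_F\preceq(1+\eta)(I+N_Y)$, and the same holds with the domains exchanged. So \eqref{eq:ratio} holds with $\Gamma=1+\eta$. Theorem~\ref{thm:upper}(c) and the inequality $\sqrt{1+\eta}-1\le\eta/2$ give the bias bound. Finally, $(I+\cI_F)^{-1}=N_F(I+N_F)^{-1}$, and $N_F\to\Xi$ as $T\to\infty$. \qed

\subsection*{Proof of Corollary~\ref{cor:placebo}}

Condition on $\cD$. For unit 1 and for each held-out donor,
\[
r_i:=g_0(\bY_i)-\hat h(\bF_i)=\hat a(U_i)+\nu_i ,
\]
where $\hat a$ is the affine function in \eqref{eq:ahat}. The variable $\nu_i$ is the time average of $\xi^Y_i$ minus a fixed linear function of $\xi_i^F$. The $\nu_i$ are therefore i.i.d., independent of the $U_i$, and have a density bounded by $\bar f$. We have $r_1=\hat\psi-\psi_0$, and \eqref{eq:ahat} gives $|\hat a(U_1)|\le b_J$ and $\|\hat a\|\le b_J$.

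Shifting $\nu_i$ by a constant $z$ changes the probability of any interval by at most $\bar f|z|$. Let $r'$ be the residual of a new independent donor. For every $q\ge0$,
\[
\big|P(|r_1|\le q)-P(|r'|\le q)\big|\le\bar f\Big\{|\hat a(U_1)|+\int|\hat a|\,d\pi\Big\}\le2\bar f\,b_J .
\]
The residual $r'$ is exchangeable with the held-out residuals. The usual rank argument of split conformal prediction gives $P(|r'|\le\hat q)\ge1-\alpha$. Since $\hat q$ is independent of $r_1$ and of $r'$, the result follows by integrating the last display over $\hat q$. \qed

\end{document}
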